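# A Short Proof for Unsplittable Flow in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unsplittable flow problem (UFP) with $k$ requests on an $n$-vertex tree, without the no-bottleneck assumption. Chekuri, Ene and Korula gave an $O(\log n)$ approximation for equal weights and an $O(\log n\cdot\min\{\log n,\log k\})$ approximation for arbitrary non-negative weights. We obtain both bounds from one charging argument for the greedy knapsack algorithm. The argument works directly with weights and uses no exchange induction, profit scaling or linear programming. We also give a short proof of their theorem that UFP on paths has an LP relaxation with integrality gap $O(\log n)$.

## 1 Introduction

An instance of the Unsplittable Flow Problem (UFP) on trees consists of an $n$-vertex tree $T$ with edge capacities $c_e$, and requests $1,\dots,k$. Request $i$ has a path $P_i$ in $T$, a demand $d_i$ and a weight $w_i$. A set of requests is *feasible* if, for every edge $e$, its members that use $e$ have total demand at most $c_e$. We seek a feasible set $S$ of maximum weight $w(S)$, and write OPT for this maximum. We do not make the *no-bottleneck assumption* that every demand is at most every capacity.

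Bansal *et al.* [4] gave an $O(\log n)$ approximation when $T$ is a path. Chekuri, Ene and Korula [7] gave the first non-trivial approximation for trees, and our purpose is to simplify the proof of that result. Let $L=\lfloor\log_2 n\rfloor$, let $p\le\min\{k,n^2\}$ be the number of distinct request paths, and let $H_p=1+\frac12+\dots+\frac1p$. We prove their main theorem in the following form.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm for UFP on trees whose approximation ratio is at most $5L=O(\log n)$ for equal weights, and at most $(3+5H_p)L=O(\log n\cdot\min\{\log n,\log k\})$ for arbitrary non-negative weights.*

The simplest earlier proof that we know is the original one, which has three stages:

1. An inductive exchange argument handles unit-weight requests through a common vertex.
2. A recursion on centers, with a second induction, extends this to all unit-weight instances.
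3. Weights are removed by discarding light requests and grouping and rounding the rest.

The argument printed in [7] for the third stage gives the $\log k$ term. The $\log n$ term, which matters when $k$ is superpolynomial in $n$, needs a further step.

We keep the decomposition by centers, but use it only to partition the requests. We also keep the observation behind the exchange argument: two paths leaving a common vertex overlap in an initial segment. The rest is replaced by Lemma 2.1, in which accepted requests pay for rejected ones. The optimal solution is never modified, no weight is rounded, and the $\log n$ term comes from a tie-breaking rule. Our constant for equal weights is 5, where [7] has 2.

The same partition gives a short proof of the second theorem of [7].

**Theorem 1.2.** *For UFP on paths, adding $k$ explicit valid inequalities to the natural LP, after removing the requests that are infeasible on their own, gives a relaxation with integrality gap at most $16L$.*

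The proof in [7] handles small requests through a theorem on column-restricted packing programs, and big requests through several rounds of alteration. Ours treats all requests alike and alters once.

**Other Related Work and Discussion:** Friggstad and Gao [9] matched the guarantee of [7] on trees by means of an LP relaxation. Adamaszek *et al.* [1] obtained an $O(\log^2 n)$ approximation for submodular objectives through a geometric relaxation. For paths, Anagnostopoulos *et al.* [2] achieved a constant integrality gap with an extended formulation built from a dynamic program. The interest of Theorem 1.2 therefore lies in its relaxation and proof, and not in its bound.

Several of our tools are standard. Classifying requests by tree separators appears in the call-control work of Awerbuch *et al.* [3], and [4] reduced UFP on paths to intersecting instances. Ordering by density goes back to Dantzig [8]. Pan and Goemans [12] recently analyzed a density version of a greedy algorithm from [7] for hypergraph demand matching, allowing capacities to be exceeded. Trying every threshold and summing a harmonic series is familiar from uniform pricing [10]. In Section 3, the slack of a request is the quantity used by Bonsma *et al.* [5], and the rounding is sampling with alteration as in [6]. Constraints that limit the interference from earlier elements of an ordering appear in Hoefer *et al.* [11].

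## 2 UFP on Trees

Requests of weight zero can be ignored, and requests that consume no capacity can be added to any solution. We therefore assume that all weights and demands are positive and that every request path has an edge.

A *center* of a tree is a vertex whose removal leaves components with at most half of the vertices each. To find one, start anywhere and keep stepping toward a component with more than half. Dismantle $T$ in rounds, deleting one center from every remaining component in each round. The *class* of request $i$ is the first round in which a vertex of $P_i$ is deleted. At the start of that round $P_i$ lies in a single component, so this vertex is unique; we call it the *hub* $h_i$.

Components at the start of round $r$ have at most $n/2^{r-1}$ vertices, and a request path has at least two. Hence there are at most $L$ classes. Since each component has only one center deleted,

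$$\text{two requests of the same class that share an edge have the same hub.}\tag{1}$$

**The algorithm:** For each class and each threshold $\theta\in\{w_1,\dots,w_k\}$, perform the following *run*. Scan the requests of that class with weight at least $\theta$ in non-decreasing order of $d_i/w_i$, and accept a request whenever the accepted set stays feasible. Output the heaviest set found by any run.

We show that a run accounts for all but a few requests of any competing solution.

**Lemma 2.1.** *Let $A$ be the set accepted in a run, and let $O$ be any feasible set of requests scanned in that run. There is a set $X\subseteq O$ with $|X|\le\min\{2|A|,\,p\}$ and $w(O\setminus X)\le 3w(A)$.*

**Proof:** Cut the path of each $i\in A$ at its hub into two *legs*, one of which may have no edges. Give each leg a budget of $w_i$. Each request $j\in O\setminus A$ is owed $w_j$.

The legs spend their budgets one after another, in any order. A *candidate* for a leg of $i$ is a request of $O\setminus A$ that is scanned after $i$, shares an edge with the leg, and is not yet paid in full. The leg chooses the candidate sharing the most edges with it, breaking ties in favor of the one scanned last. It pays as much of the remaining debt as it can, and repeats until it has no budget or no candidate left.

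**Sub-Claim.** *Every $j\in O\setminus A$ receives a positive payment.*

**Proof:** Suppose that $j$ receives nothing. Fix an edge $e\in P_j$, and let $A'$ be the set of requests that use $e$ and were accepted before $j$ was scanned.

For $i\in A'$, consider the leg of $i$ containing $e$, and let $y_{ig}$ be its payment to request $g$. Request $j$ was always a candidate for this leg. So the leg spent all of $w_i$, and paid only requests that share at least as many edges with it as $j$ does. By (1), each candidate overlaps the leg in a segment starting at the hub. Thus every request paid by this leg uses $e$. These requests are scanned after $i$, and no request $g$ receives more than $w_g$ in total. Therefore

$$\sum_{i\in A'}d_i=\sum_{i\in A'}\sum_g y_{ig}\frac{d_i}{w_i}\le\sum_{i\in A'}\sum_g y_{ig}\frac{d_g}{w_g}\le\sum_{g\in O\setminus\{j\}:\ e\in P_g}d_g\le c_e-d_j .$$

This holds for every $e\in P_j$, so the run would have accepted $j$, a contradiction. □

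Let $X$ consist of the requests that end up paid in part but not in full. By the sub-claim, every other request of $O$ is in $A$ or is paid in full. The budgets total $2w(A)$, so $w(O\setminus X)\le 3w(A)$.

Each member of $X$ is the last request paid by some leg, so $|X|\le 2|A|$. If two requests of $O\setminus A$ have the same path, the tie-breaking rule gives the earlier one nothing until the later one is paid in full. Hence the members of $X$ have distinct paths, and $|X|\le p$. □

**Proof of Theorem 1.1:** Let $W$ be the weight of the output. Some class contains a feasible set $O$ with $w(O)\ge \mathrm{OPT}/L$. Let $u_1\ge\dots\ge u_m$ be the weights of its members.

For $t\le m$, apply Lemma 2.1 to the $t$ heaviest members of $O$ and the run on this class with threshold $u_t$. At least $t-2|A|$ of them lie outside $X$, so $(t-2|A|)u_t\le 3w(A)$. The threshold ensures that $|A|u_t\le w(A)$. Together these give

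$$t\,u_t\le 5W\qquad(1\le t\le m).\tag{2}$$

For equal weights, the case $t=m$ reads $w(O)\le 5W$, as required.

For arbitrary weights, apply the lemma to all of $O$, with threshold $u_m$. Since $|X|\le p$, inequality (2) gives

$$w(O)\le 3W+w(X)\le 3W+\sum_{t\le\min\{p,m\}}u_t\le(3+5H_p)\,W.\qquad\square$$

## 3 An LP Relaxation for UFP on Paths

Now let $T$ be a path, with classes and hubs as in Section 2. For each request $i$, fix an edge of least capacity on $P_i$, its *bottleneck*, and let $b_i$ be that capacity. The *slack* of $i$ is $\sigma_i=b_i-d_i$. Requests of negative slack belong to no feasible set, so we remove them. Number the others in non-decreasing order of slack.

Let $N(j)=\{i<j: h_i=h_j\}$. For $i\in N(j)$, put $a_{ij}=\min\{1,d_i/\sigma_j\}$, with $a_{ij}=1$ when $\sigma_j=0$.

**Slack LP** $\quad\max\sum_i w_ix_i$

$$
\begin{array}{rcll}
\sum_{i:\,e\in P_i}d_ix_i&\le&c_e&(\forall e)\quad\text{[capacity constraints]}\\
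\sum_{i\in N(j)}a_{ij}x_i&\le&4&(\forall j)\quad\text{[slack constraints]}\\
x_i&\in&[0,1]&(\forall i)
\end{array}
$$

**Lemma 3.1.** *The incidence vector of every feasible set $S$ satisfies the slack constraints.*

**Proof:** Fix $j$, and consider the members of $S\cap N(j)$ whose bottleneck lies to the left of $h_j$. If there are any, let $g$ be one whose bottleneck is closest to $h_j$. All the others use the bottleneck of $g$, so their total demand is at most $b_g-d_g=\sigma_g\le\sigma_j$. Their coefficients therefore sum to at most 1; if $\sigma_j=0$, there are no such requests. Request $g$ adds at most 1. By symmetry, the members with bottleneck to the right of $h_j$ also contribute at most 2. □

Thus **Slack LP** is a relaxation, and it remains to round it.

**Proof of Theorem 1.2:** Given a fractional solution $x$, choose a class that carries at least a $1/L$ fraction of $\sum_i w_ix_i$. Sample each request $i$ of this class independently with probability $x_i/8$. Let $Z_j$ be the sum of $a_{ij}$ over the sampled $i\in N(j)$, and keep a sampled request $j$ if $Z_j<1$.

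The variable $Z_j$ is independent of whether $j$ is sampled, and the slack constraint gives $\mathbb E[Z_j]\le 1/2$. By Markov's inequality, each $j$ in the class is kept with probability at least $x_j/16$. The expected weight kept is thus at least $\sum_i w_ix_i/(16L)$.

To check feasibility, take an edge $e$ used by some kept request, and let $j$ be the last such request. By (1), the other kept requests on $e$ are sampled members of $N(j)$. Since $Z_j<1$, each of them has $a_{ij}=d_i/\sigma_j$, and their total demand is at most $\sigma_j$. The load on $e$ is therefore at most $\sigma_j+d_j=b_j\le c_e$. □

## 4 Conclusions

Our proofs do not improve the known asymptotic bounds. Two questions suggest themselves:

- The factor $H_p$ arises only from the partly paid requests in Lemma 2.1. Does weighted UFP on trees have a constant-factor approximation when all requests share a vertex? By the partition into classes, this would give an $O(\log n)$ approximation for arbitrary weights.
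- Can the payments be extended across classes, so as to beat $O(\log n)$ for equal weights?
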